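# A Short Proof of the Finite-Sample Guarantee for Distributionally Robust Warm Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior for a population of bandits can be protected against distribution shift by minimizing its worst-case regret over nested Kullback–Leibler (KL) balls. Mukherjee et al. (2026) bound the error of estimating this objective from sampled tasks, uniformly over priors, and deduce an excess-regret guarantee. Their argument, however, needs concentration over an interval of dual temperatures, and it needs the empirical minimizers to lie in that interval. We give a proof that needs neither. A quantile coupling makes the population's worst-case tilt feasible for the empirical problem as well, so both sides of the error can be bounded at one deterministic temperature. The guarantees follow under the original assumptions, for every sample size, with an explicit constant. The tools are Jensen's inequality, one derivative, and Hoeffding's lemma.

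## 1 Introduction

When every new patient or user starts a separate bandit problem, the shared prior determines much of the early regret. Distributionally Robust Warm-Starts (DRWS), due to Mukherjee et al. (2026), selects this prior against two adversaries. One changes the task distribution inside each subgroup, and the other changes the subgroup proportions. The main result of that paper is that the empirical robust objective converges uniformly at the parametric rate (their Theorem 1), so that its minimizer is nearly optimal (their Theorem 2).

The difficulty is that a KL-robust value is an infimum over a temperature. Evaluating the empirical objective at the population temperature gives an upper bound at once. A lower bound must hold at all temperatures, including those near zero, where exponential moments concentrate poorly.

We obtain the lower bound from a feasible adversary. We realize the population loss and the empirical loss on one probability space, so that the two problems have the same KL ball. The adversary that is optimal for the first loss is then admissible for the second, and the empirical temperature never enters.

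This differs from analyses that control the dual objective over a range of dual variables (Kallus et al., 2022; Li, 2026; Mukherjee et al., 2026). It is closer to Wasserstein methods for risk measures (Pichler, 2013; Prashanth and Bhat, 2022), from which we take the plan of combining a continuity bound with one-dimensional concentration. The KL-robust value is not globally Lipschitz, or even Hölder, in the 1-Wasserstein distance. Our observation is that a positive temperature for just one of the two laws gives a Lipschitz bound between them.

**Contributions.**

- **Stability at one temperature.** We prove a deterministic two-sided bound on the robust value that assumes only boundedness of the perturbed loss.
- **Guarantees.** We recover Theorems 1–3 of Mukherjee et al. (2026) without using their lemmas or citing strong duality. The constant depends only on the loss bound and the lower bound on the inner temperatures.

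Section 2 defines the objectives, Section 3 states two lemmas, and Section 4 states the guarantees and compares the proofs. Section 5 concludes. Appendix A credits earlier work, and Appendix B contains all proofs.

## 2 Problem Setting

There are $M$ subgroups, with fixed reference task distributions $\widehat P_1,\dots,\widehat P_M$, a fixed probability vector $\widehat{\mathbf w}$ on $[M]=\{1,\dots,M\}$, and radii $\delta_1,\dots,\delta_M,\delta_w>0$. A warm start has parameter $\varphi\in\Phi\subset\mathbb R^d$. Its regret proxy on task $\vartheta$ is $\ell(\vartheta;\varphi)$, measurable in $\vartheta$. The subgroup costs and the robust objective are

$$
c_m(\varphi):=\sup_{D_{\mathrm{KL}}(Q\|\widehat P_m)\le\delta_m}\mathbb E_Q[\ell(\vartheta;\varphi)],
\qquad
V(\varphi):=\sup_{D_{\mathrm{KL}}(\mathbf w\|\widehat{\mathbf w})\le\delta_w}\sum_{m=1}^M w_m c_m(\varphi).
\tag{1}
$$

From $K_m\ge1$ independent tasks $\vartheta_{m,j}\sim\widehat P_m$ in each subgroup, DRWS computes

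$$
\begin{aligned}
\widehat c_m(\varphi)&:=\inf_{\eta>0}\Big\{\eta\delta_m+\eta\log\Big(\frac1{K_m}\sum_{j=1}^{K_m}e^{\ell(\vartheta_{m,j};\varphi)/\eta}\Big)\Big\},\\
\widehat V(\varphi)&:=\inf_{\lambda>0}\Big\{\lambda\delta_w+\lambda\log\sum_{m=1}^M\widehat w_m e^{\widehat c_m(\varphi)/\lambda}\Big\}.
\end{aligned}
\tag{2}
$$

We write $K_{\min}:=\min_m K_m$.

## 3 Stability of the Robust Evaluation

Both lines of (2) are instances of the entropic value-at-risk (Ahmadi-Javid, 2012). For a bounded random variable $X$ and a radius $r>0$, it is

$$
\rho_r(X):=\inf_{t>0}\big\{tr+t\log\mathbb E\,e^{X/t}\big\}.
\tag{3}
$$

The expression in braces depends only on the law of $X$. Thus $\widehat c_m(\varphi)$ is $\rho_{\delta_m}$ of the empirical loss distribution. Regarding the vectors $\mathbf c=(c_m)_m$ and $\widehat{\mathbf c}=(\widehat c_m)_m$ as random variables on $([M],\widehat{\mathbf w})$, we also have $\widehat V=\rho_{\delta_w}(\widehat{\mathbf c})$.

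Directly from (3), $\rho_r$ is monotone and $\rho_r(X+a)=\rho_r(X)+a$ for constants $a$. Hence

$$
|\rho_r(Y)-\rho_r(X)|\le\|Y-X\|_\infty .
\tag{4}
$$

### 3.1 A Bound at One Temperature

If the infimum for $X$ is attained, the supremum norm in (4) can be replaced by a multiple of the $L^1$ norm.

**Lemma 1** (Stability at an attained temperature)**.** *Let $X,Y$ be $[0,L]$-valued random variables on one probability space $(\Omega,P)$. Suppose that the infimum defining $\rho_r(X)$ is attained at some $\eta\in(0,\infty)$. Then*

$$
\rho_r(X)=\sup_{D_{\mathrm{KL}}(Q\|P)\le r}\mathbb E_Q[X],
\tag{5}
$$

*and*

$$
|\rho_r(Y)-\rho_r(X)|\le e^{L/\eta}\,\mathbb E|Y-X|.
\tag{6}
$$

The proof is in Appendix B.1. Identity (5) is classical KL duality (Hu and Hong, 2013), which the proof of (6) yields along the way. In (6), the infimum for $Y$ may be attained anywhere, or not at all.

### 3.2 Coupling the Sample with Its Reference

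Since $\rho_r$ depends only on laws, we are free to choose the joint distribution in (6). We use the quantile coupling. For a distribution function $F$, put $F^{-1}(v):=\inf\{x:F(x)\ge v\}$. As a random variable on $(0,1)$ with Lebesgue measure, $F^{-1}$ has distribution function $F$.

**Lemma 2** (Cost of the quantile coupling)**.** *Let $F$ be the distribution function of a law on $[0,L]$, with $L>0$. Let $F_K$ be the empirical distribution function of $K$ independent draws from it. For every $u>0$,*

$$
\mathbb P\Big(\int_0^1|F_K^{-1}(v)-F^{-1}(v)|\,dv>Lu\Big)\le 2e^{-2Ku^2}.
\tag{7}
$$

This estimate is standard. Appendix B.2 includes an elementary proof, so that no empirical-process theorem is needed.

## 4 Finite-Sample Analysis

We use the three assumptions of Mukherjee et al. (2026).

**Assumption 1** (Regular proxy)**.** *For every $\vartheta$, the map $\varphi\mapsto\ell(\vartheta;\varphi)$ takes values in $[0,L_{\max}]$ and is $L_\Phi$-Lipschitz on $\Phi$.*

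**Assumption 2** (Compactness and positive temperatures)**.** *The set $\Phi$ is compact, and $\mathcal N(\varepsilon,\Phi)$ is the smallest size of an $\varepsilon$-net in $\Phi$. For all $m$ and $\varphi$, the infimum defining $\rho_{\delta_m}(\ell(\cdot;\varphi))$ under $\widehat P_m$ is attained in $[\eta_{\min},\eta_{\max}]$, and the infimum defining $\rho_{\delta_w}(\mathbf c(\varphi))$ is attained in $[\lambda_{\min},\lambda_{\max}]$. Here $\eta_{\min},\lambda_{\min}>0$.*

**Assumption 3** (Proxy accuracy)**.** *Let $V^{\mathrm{true}}$ be the objective (1) with the exact task regret in place of $\ell$. Then $|V-V^{\mathrm{true}}|\le\epsilon_{\mathrm{proxy}}$ on $\Phi$.*

Assumption 2 concerns only population quantities. Nothing is assumed about the minimizers in (2).

**Theorem 1** (Uniform convergence)**.** *Under Assumptions 1 and 2, fix $\varepsilon>0$ and $\delta\in(0,1)$, and set $C:=L_{\max}e^{L_{\max}/\eta_{\min}}$. With probability at least $1-\delta$,*

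$$
\sup_{\varphi\in\Phi}|\widehat V(\varphi)-V(\varphi)|
\le C\sqrt{\frac{\log\mathcal N(\varepsilon,\Phi)+\log(M/\delta)}{K_{\min}}}+2L_\Phi\varepsilon .
\tag{8}
$$

Appendix B.3 derives this from the two lemmas and a union bound. The original statement allows $C$ to depend also on $L_\Phi$, $\eta_{\max}$, $\lambda_{\min}$ and $\lambda_{\max}$, so (8) implies it.

**Theorem 2** (Excess robust regret)**.** *Suppose that Assumption 3 also holds. Let $\widehat\varphi$ minimize $\widehat V$ and let $\varphi^\star$ minimize $V^{\mathrm{true}}$ over $\Phi$. With probability at least $1-\delta$,*

$$
V^{\mathrm{true}}(\widehat\varphi)-V^{\mathrm{true}}(\varphi^\star)
\le 2\epsilon_{\mathrm{proxy}}+2C\sqrt{\frac{\log\mathcal N(\varepsilon,\Phi)+\log(M/\delta)}{K_{\min}}}+4L_\Phi\varepsilon .
\tag{9}
$$

**Corollary 1** (Total sample size)**.** *Suppose instead that $n$ independent tasks, with their subgroup labels, are drawn from the nominal mixture, and that $\widehat w_m\ge w_{\min}>0$ for all $m$. Under their respective assumptions, (8) and (9) hold with $nw_{\min}/2$ in place of $K_{\min}$, with probability at least $1-\delta-Me^{-nw_{\min}/8}$.*

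Corollary 1 gives Theorem 3 of Mukherjee et al. (2026). Appendix B.4 proves both consequences by the same routine deductions that they use.

**What the proof removes.** Table 1 compares the two proofs of Theorem 1. The only added ingredient is the quantile coupling.

| Task | Mukherjee et al. (2026) | This paper |
|---|---|---|
| Match primal and dual values | Cited strong duality | By-product of Lemma 1 |
| Bound the inner error | Compare dual objectives over an interval | Use one temperature and its tilt |
| Make concentration uniform in the temperature | Required | Not needed |
| Locate the empirical minimizers | Required | Not needed |
| Bound the temperatures from above | Required (their Lemma 2) | Not needed |
| Pass through the outer adversary and to the net | Gradient calculation and their Lemma 3 | Inequality (4) |

Table 1: Ingredients of the two proofs.

The third and fourth rows are steps that the original proof needs but does not carry out. Step 1 of its Appendix E.4 builds an event for a fixed temperature, while Step 2 uses that event for all temperatures in $[\eta_{\min},\eta_{\max}]$.

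Step 2 also restricts the empirical infimum to this interval, which is not valid for every sample. For a finitely supported reference, all $K_m$ draws coincide with positive probability. The empirical dual objective is then $\eta\delta_m$ plus a constant, and has no positive minimizer. Completing that route takes further arguments, whereas Lemma 1 covers such samples directly.

## 5 Conclusion and Limitations

The DRWS guarantees reduce to one deterministic inequality and a tail bound for a one-dimensional coupling. The population temperature bounds the empirical value from above, and the population tilt bounds it from below.

The rate is unchanged. The factor $e^{L_{\max}/\eta_{\min}}$ also appears in the original calculation, and we do not claim that our constant is optimal. Some condition on the reference is necessary for a parametric rate: over all bounded losses and references, the lower bound of Li (2026) for KL balls is exponential in the inverse accuracy. As in the original theorems, the references and weights are fixed, and the proxy error is a hypothesis.

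## A Extended Related Work

The nested objective, the form of the guarantees, and the use of a net of $\Phi$ come from Mukherjee et al. (2026). Theirs is the only earlier proof of these guarantees that we know. For a single KL ball, Si et al. (2023) obtain parametric rates under lower bounds on the reward density or probability mass function. Their analysis also compares quantiles, in the supremum norm. Lemma 1 needs only their $L^1$ distance, which concentrates without such lower bounds. Kallus et al. (2022) work with a dual variable bounded below uniformly over policies. Li (2026) restricts and truncates the dual problem to obtain sample complexities that do not depend on the reference.

Pichler (2013) studies Wasserstein continuity of risk measures, and Prashanth and Bhat (2022) turn global Hölder continuity into concentration bounds. That hypothesis fails for $\rho_r$. A Bernoulli($p$) loss is at Wasserstein distance $p$ from zero, yet for small $p$ its robust value is at least $q:=r/\log(1/p)$. Indeed, when $p\le q\le1$, the divergence of Bernoulli($q$) from Bernoulli($p$) is at most $q\log(1/p)=r$. Bartl and Tangpi (2020) treat general law-invariant risk measures, with rates slower than parametric in that generality.

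The individual tools below are classical. Inequality (10) is the easy half of the Gibbs, or Donsker–Varadhan, variational principle. The optimal exponential tilt appears in Hu and Hong (2013). Testing a perturbed problem at an unperturbed saddle point is a standard device in sensitivity analysis (Bonnans and Shapiro, 2000). Identity (13) is the usual area formula for transport on the line (Vallander, 1974). Our contribution is to combine them into (6) and use it to shorten the DRWS analysis.

## B Proofs

### B.1 Stability at One Temperature

*Proof of Lemma 1.*

*Step 1: every feasible density gives a lower bound.* Let $W\ge0$ satisfy $\mathbb EW=1$ and $\mathbb E[W\log W]\le r$. For every $t>0$, Jensen's inequality under the probability measure $dQ=W\,dP$ gives

$$
\mathbb E[WY]-t\,\mathbb E[W\log W]
=t\,\mathbb E_Q\Big[\log\frac{e^{Y/t}}{W}\Big]
\le t\log\mathbb E\,e^{Y/t}.
$$

Using $\mathbb E[W\log W]\le r$ and taking the infimum over $t$, we obtain

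$$
\mathbb E[WY]\le\rho_r(Y).
\tag{10}
$$

*Step 2: the tilt of $X$ is feasible and optimal.* Put $Z:=e^{X/\eta}/\mathbb E\,e^{X/\eta}$. Then $\mathbb EZ=1$, and $0<Z\le e^{L/\eta}$ because $\mathbb E\,e^{X/\eta}\ge1$. Since $X$ is bounded, we may differentiate the objective in (3) under the expectation. Its derivative vanishes at the minimizer $\eta$:

$$
r+\log\mathbb E\,e^{X/\eta}-\mathbb E[ZX]/\eta=0.
$$

As $\log Z=X/\eta-\log\mathbb E\,e^{X/\eta}$, this one equation says both that

$$
\mathbb E[Z\log Z]=r
\qquad\text{and}\qquad
\mathbb E[ZX]=\rho_r(X).
\tag{11}
$$

Together with (10) for $Y=X$, this proves (5).

*Step 3: use the same tilt and temperature for $Y$.* Take $W=Z$ in (10) for a lower bound on $\rho_r(Y)$, and $t=\eta$ in (3) for an upper bound. Subtracting $\rho_r(X)$ gives

$$
\mathbb E[Z(Y-X)]
\;\le\;\rho_r(Y)-\rho_r(X)
\;\le\;\eta\log\mathbb E\,e^{Y/\eta}-\eta\log\mathbb E\,e^{X/\eta}.
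\tag{12}
$$

The left side is at least $-e^{L/\eta}\,\mathbb E|Y-X|$, since $0<Z\le e^{L/\eta}$. The right side is at most $e^{L/\eta}\,\mathbb E|Y-X|$, since $\log$ is 1-Lipschitz on $[1,\infty)$ and $x\mapsto\eta e^{x/\eta}$ is $e^{L/\eta}$-Lipschitz on $[0,L]$. This proves (6). □

### B.2 The Quantile Coupling

We use Hoeffding's lemma (Hoeffding, 1963): if $B$ takes values in $[0,1]$, then $\mathbb E\,e^{s(B-\mathbb EB)}\le e^{s^2/8}$ for all real $s$.

*Proof of Lemma 2.* We have $F^{-1}(v)\le x$ if and only if $v\le F(x)$, and likewise for $F_K$. Integrating $|\mathbf 1\{v\le F_K(x)\}-\mathbf 1\{v\le F(x)\}|$ over $(0,1)\times[0,L]$ in both orders therefore gives

$$
D:=\int_0^1|F_K^{-1}(v)-F^{-1}(v)|\,dv=\int_0^L|F_K(x)-F(x)|\,dx .
\tag{13}
$$

For each $x$, $F_K(x)$ is an average of $K$ independent indicators with mean $F(x)$. For $s>0$, apply Jensen's inequality to the average over $x$, then use $e^{|a|}\le e^a+e^{-a}$ and Hoeffding's lemma:

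$$
\mathbb E\,e^{sD/L}\le\frac1L\int_0^L\mathbb E\,e^{s|F_K(x)-F(x)|}\,dx\le2e^{s^2/(8K)}.
$$

Markov's inequality with $s=4Ku$ gives (7). □

### B.3 Uniform Convergence

*Proof of Theorem 1.* Fix an $\varepsilon$-net $\Phi_\varepsilon\subset\Phi$ of size $N:=\mathcal N(\varepsilon,\Phi)$.

*Step 1: reduction to finitely many subgroup costs.* Assumption 2 and (5) give $c_m(\varphi)=\rho_{\delta_m}(\ell(\cdot;\varphi))$ and $V=\rho_{\delta_w}(\mathbf c)$. By (4), $|\widehat V-V|\le\max_m|\widehat c_m-c_m|$. By (4) and Assumption 1, each $c_m$ and each $\widehat c_m$ is $L_\Phi$-Lipschitz. Hence

$$
\sup_{\varphi\in\Phi}|\widehat V(\varphi)-V(\varphi)|
\le\max_{m\in[M],\;\varphi\in\Phi_\varepsilon}|\widehat c_m(\varphi)-c_m(\varphi)|+2L_\Phi\varepsilon .
\tag{14}
$$

*Step 2: one subgroup cost.* Fix $m$ and $\varphi$. Let $F$ be the distribution function of $\ell(\vartheta;\varphi)$ under $\widehat P_m$, and let $F_{K_m}$ be that of the sampled losses. For each realization of the sample, apply (6) on $(0,1)$ with $r=\delta_m$, $X=F^{-1}$ and $Y=F_{K_m}^{-1}$. The infimum for $X$ is attained at a temperature of at least $\eta_{\min}$, so

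$$
|\widehat c_m(\varphi)-c_m(\varphi)|\le e^{L_{\max}/\eta_{\min}}\int_0^1|F_{K_m}^{-1}(v)-F^{-1}(v)|\,dv .
$$

By Lemma 2, the right side exceeds $Cu$ with probability at most $2e^{-2K_{\min}u^2}$.

*Step 3: union bound.* Take $u:=\sqrt{\log(MN/\delta)/K_{\min}}$. The maximum in (14) exceeds $Cu$ with probability at most

$$
2MN\,e^{-2K_{\min}u^2}=\frac{2\delta^2}{MN}.
$$

Assumption 2 forces $M\ge2$, since for $M=1$ the outer objective $\lambda\delta_w+c_1(\varphi)$ has no positive minimizer. The failure probability is therefore at most $\delta$, which proves (8). □

### B.4 Excess Robust Regret and Total Sample Size

*Proof of Theorem 2.* Since $\widehat V(\widehat\varphi)\le\widehat V(\varphi^\star)$, Assumption 3 gives

$$
V^{\mathrm{true}}(\widehat\varphi)-V^{\mathrm{true}}(\varphi^\star)
\le2\sup_\Phi|\widehat V-V^{\mathrm{true}}|
\le2\epsilon_{\mathrm{proxy}}+2\sup_\Phi|\widehat V-V|.
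$$

Thus (9) holds whenever (8) does. □

*Proof of Corollary 1.* Each $K_m$ is binomial with mean at least $nw_{\min}$. The multiplicative Chernoff bound states that a binomial variable $B$ satisfies $\mathbb P(B<\mathbb EB/2)\le e^{-\mathbb EB/8}$. Hence $K_{\min}\ge nw_{\min}/2$ except with probability at most $Me^{-nw_{\min}/8}$. Conditionally on any labels with this property, the tasks of subgroup $m$ are $K_m\ge1$ independent draws from $\widehat P_m$. So (8), and with it (9), holds with conditional probability at least $1-\delta$. Adding the two failure probabilities proves the claim. □
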